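# Candecomp/Parafac: Alternating Least Squares Can Miss the Optimal Fit from Every Starting Value

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $R$-component Candecomp/Parafac (CP) model is usually fitted by running Alternating Least Squares (ALS) from several starting values. If no best rank-$R$ approximation exists, a good run is expected to converge to an optimal boundary point of the rank-$R$ set, which can then be recovered from a canonical form. We show that both expectations can fail. For $432\le R\le\min(I,J,K)$, we construct a nonempty open set of real $I\times J\times K$ arrays on which every ALS run, whatever its starting value, has a limiting error strictly larger than the infimum. The size of the gap depends on the run. Moreover, given any countable list of core arrays, almost all arrays in this set have no optimal boundary point with a core from the list. The cause is a system of diverging pairs whose relative separations ALS can change only by a bounded factor. In contrast, sufficiently good starting values do lead to the infimum if all optimal points have multilinear rank $(R,R,R)$ and either have Jordan form or $R\le5$.

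**Key words.** tensor decomposition, low-rank approximation, Candecomp, Parafac, alternating least squares, diverging components, border rank

**AMS subject classifications.** 15A69, 14P10, 49M27, 65K10

## 1. Introduction

The Candecomp/Parafac (CP) model [3], [7] approximates a real $I\times J\times K$ array $\mathcal Z$ by
$$\mathcal Y=\sum_{i=1}^R\mathbf a_i\circ\mathbf b_i\circ\mathbf c_i ,\tag{1.1}$$
where $\circ$ is the outer product and the vectors are the columns of the component matrices $\mathbf A,\mathbf B,\mathbf C$. Let $S_R$ be the set of arrays (1.1), and let $\overline S_R$ be its closure. We write
$$f(\mathcal Y)=\|\mathcal Z-\mathcal Y\|^2,\qquad f_*=\inf_{S_R}f=\min_{\overline S_R}f,\tag{1.2}$$
with the Frobenius norm, and call a minimizer in $\overline S_R$ an *optimal point*. The infimum over $S_R$ need not be attained [4]. In that case, every sequence whose error tends to $f_*$ has diverging components [11].

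The standard algorithm for (1.2) is Alternating Least Squares (ALS). We use a definition that includes some of its variants.

DEFINITION 1.1. *An* ALS run *starts from arbitrary $\mathbf A,\mathbf B,\mathbf C$. Step $n$ selects one of these matrices, say $\mathbf A$, computes any minimizer $\mathbf A^+$ of $f$ with the other two fixed, and replaces $\mathbf A$ by $\mathbf A+\omega_n(\mathbf A^+-\mathbf A)$. We require constants $\eta>0$ and $M$ such that $\eta\le\omega_n\le2-\eta$ and each matrix is selected at least once in any $M$ consecutive steps. The fitted arrays are denoted by $\mathcal Y_n$.*

Ordinary ALS has $\omega_n=1$ and cyclic order. The error $f(\mathcal Y_n)$ is nonincreasing in every run.

Stegeman [15] proposed a method to extract the limit of a run with diverging components. He showed that, under certain assumptions, groups of two or three diverging components converge to block terms whose cores have a canonical form. Groups of four are treated in [16]. The limit is an optimal point provided that the error of the run tends to $f_*$. In practice, one tries to secure this by using many random starting values. This raises two questions. For generic data, is there always a starting value from which ALS reaches $f_*$? And can the list of canonical forms be extended to cover all group sizes?

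The convergence theory of ALS does not answer the first question. Uschmajew [18] proved local linear convergence at nondegenerate minimizers in $S_R$. Espig, Hackbusch, and Khachatryan [6] proved that accumulation points are critical, assuming bounded parameters and a rank condition. Hu et al. [8] obtained local rates for orthogonal and incoherent decompositions, and used restarts to pass from local to global convergence in a special case. Slow convergence and degeneracy are studied in [12], [13]. It is also known that ALS, and coordinate descent in general, can fail from particular starting values [10], [14]. Such failures leave open the possibility of starting elsewhere.

We show that both questions have a negative answer.

THEOREM 1.2. *Let $432\le R\le\min(I,J,K)$. There is a nonempty open set $\mathcal U\subset\mathbb R^{I\times J\times K}$ with the following properties.*

(a) *For every $\mathcal Z\in\mathcal U$ and every ALS run,*
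$$\lim_{n\to\infty}\|\mathcal Z-\mathcal Y_n\|^2>\inf_{\mathcal Y\in S_R}\|\mathcal Z-\mathcal Y\|^2 .$$

(b) *Fix any countable list of $R\times R\times R$ arrays. For almost all $\mathcal Z\in\mathcal U$, no optimal point has a Tucker3 decomposition with a core from this list.*

*The set $\mathcal U$ can be chosen such that $f_*/\|\mathcal Z\|^2$ is below any prescribed positive number on $\mathcal U$.*

Since $\mathcal U$ is open, it has positive probability for any fixed array plus Gaussian noise. Part (a) has no exceptional starting values. To our knowledge, it is the first result of this kind for ALS. As for (b), infinitely many inequivalent cores of border rank $R$ are known to exist for large $R$; compare [9, Remark 1.8]. Part (b) shows that uncountably many are needed even when a null set of data is ignored.

Our construction has 216 pairs of diverging components, placed on a $6\times6\times6$ grid. Linear dependencies along the grid lines lock the pairs together. The squared separation of pair $q$ is proportional to $t\sigma(q)$, where $t$ is a common scale, and the limit as $t\to0$ depends on $\sigma$. An optimal point has $t=0$ and $\sigma(1,1,1)=0$. However, an ALS step of length $d$ changes a certain contrast of the numbers $\log\sigma(q)$ by only $O(td)$, while $t$ is itself bounded by a multiple of the next few step lengths. The squared step lengths are summable. Hence, the contrast stays bounded, and $\sigma(1,1,1)$ stays away from zero.

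Some ingredients are classical. Limits obtained by perturbing a vanishing sum of rank-1 terms appear in [17, sections 5–6] and [2]. The dependency on each grid line is Gale duality for six points in the plane [5], and the lines are combined as in a product code. The main work is to show that our family describes *all* rank-$R$ arrays near the chosen boundary point.

In section 2, we define the family and derive Theorem 1.2 from two propositions. These are proven in section 3, with three linear algebra proofs placed in the appendix. Section 4 gives conditions under which good starting values do suffice. We discuss the scope of the results in section 5.

We identify an array with its trilinear form $\mathcal Y(a,b,c)$. The matrices $\mathcal Y(a,\cdot,\cdot)$ form its *slice space* $L(\mathcal Y)$. For a triple $g=(g_1,g_2,g_3)$ of linear maps, we write
$$\mathcal Y[g](a,b,c)=\mathcal Y(g_1a,g_2b,g_3c).$$
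This is a Tucker3 decomposition with core $\mathcal Y$. The *orbit* of $\mathcal Y$ consists of the arrays $\mathcal Y[g]$ with $g$ invertible. The multilinear rank is the triple of dimensions of the slice spaces in the three modes. We use $\mathbf e_i$ for unit vectors, $\mathbf 1$ for an all-ones vector, and $\mathcal I_r$ for the diagonal $r\times r\times r$ array with ones on its diagonal. Analytic means real analytic.

## 2. From locked pairs of diverging components to the failure of ALS

### 2.1. A family of core arrays

Let $Q=\{1,\dots,6\}^3$ and $\mathbb F=\mathbb R^Q=\mathbb R^6\otimes\mathbb R^6\otimes\mathbb R^6$. Elements of $\mathbb F$ are multiplied pointwise, and $\langle x\rangle=\sum_qx(q)$. An *$m$-line* consists of six points of $Q$ that differ only in coordinate $m$. An *$m$-plane* consists of the points with a given coordinate $m$.

Let $\mathbb V=\mathbb F\oplus\mathbb F=\mathbb R^{432}$, with elements $a=(a',a'')$. For $s\in\mathbb F$, define
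$$\Omega_s(a,b,c)=\langle a''b'c'+a'b''c'+a'b'c''+s\,a''b''c''\rangle .\tag{2.1}$$
This array is block-diagonal with 216 blocks of size $2\times2\times2$. If $s(q)>0$, then block $q$ equals
$$\frac1{2\sqrt s}\sum_{\pm}\pm(a'\pm\sqrt s\,a'')(b'\pm\sqrt s\,b'')(c'\pm\sqrt s\,c''),\tag{2.2}$$
evaluated at $q$. Hence, $\Omega_s$ has rank 432 for $s>0$.

We call $V\subset\mathbb R^6$ *admissible* if it is the column space of a $6\times3$ matrix such that no nonzero quadratic form vanishes on all six rows. This is an open condition. The rows $\mathbf e_1,\mathbf e_2,\mathbf e_3,\mathbf e_1+\mathbf e_2,\mathbf e_1+\mathbf e_3,\mathbf e_2+\mathbf e_3$ give an example. For a triple $\mu=(V_1,V_2,V_3)$ of admissible subspaces, put $W_m=V_m^\perp$ and
$$\begin{aligned}
E_1&=\mathbb R^6\otimes W_2\otimes V_3,&\qquad O_1&=\mathbf 1\otimes\mathbb R^6\otimes\mathbb R^6,\\
E_2&=V_1\otimes\mathbb R^6\otimes W_3,& O_2&=\mathbb R^6\otimes\mathbf 1\otimes\mathbb R^6,\\
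E_3&=W_1\otimes V_2\otimes\mathbb R^6,& O_3&=\mathbb R^6\otimes\mathbb R^6\otimes\mathbf 1 .
\end{aligned}\tag{2.3}$$
These definitions are symmetric under cyclic permutation of the modes. Let $N_m=E_m\oplus O_m\subset\mathbb V$. Then
$$\Omega_0(N_1,N_2,N_3)=0,\tag{2.4}$$
because the $m$th term in (2.1) sums to zero on each $m$-line.

Let $P_m$ be the orthogonal projector onto $N_m$, let $D_m(t)=P_m+t(\mathrm{id}-P_m)$, and let $D(t)$ be the triple of these maps. For $\sigma\in\mathbb F$, define
$$\mathcal G(\mu,t,\sigma)=t^{-1}\,\Omega_{t\sigma}[D(t)] .\tag{2.5}$$
By (2.4), this is polynomial in $t$ and $\sigma$. It is also analytic in $\mu$. Writing $a=a_-+a_+$ for the decomposition along $N_1\oplus N_1^\perp$, and similarly for $b$ and $c$, we have
$$\mathcal G(\mu,0,\sigma)(a,b,c)=\Omega_0(a_+,b_-,c_-)+\Omega_0(a_-,b_+,c_-)+\Omega_0(a_-,b_-,c_+)+\langle\sigma a_-''b_-''c_-''\rangle .\tag{2.6}$$

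The scale $t$ can be changed by transformations that remain bounded as $t\to0$. Indeed, let $\Sigma_\lambda a=(a',\lambda a'')$ in each mode. This map commutes with $D_m(t)$, and $\Omega_s[\Sigma_\lambda]=\lambda\Omega_{\lambda^2s}$. Therefore,
$$\mathcal G(\mu,\lambda^2t,\sigma)=\lambda^{-3}\,\mathcal G(\mu,t,\sigma)[\Sigma_\lambda D(\lambda^2)] .\tag{2.7}$$

Put $r=R-432$. For matrices $g_1,g_2,g_3$ of sizes $R\times I$, $R\times J$, $R\times K$, let
$$\Phi(p)=\operatorname{blockdiag}\big(\mathcal G(\mu,t,\sigma),\mathcal I_r\big)[g],\qquad p=(g,\mu,t,\sigma).$$
Then $\Phi(p)\in\overline S_R$ whenever $t\ge0$ and $\sigma\ge0$.

Our base point is $\mathcal X_*=\Phi(p_*)$, with $p_*=(g_*,\mu_*,0,\sigma_*)$. Here, each matrix in $g_*$ is $[\mathbf I_R\ \mathbf O]$, the triple $\mu_*$ is any admissible one, and
$$\sigma_*(o)=0\quad\text{for }o=(1,1,1),\qquad \sigma_*(q)=1\quad\text{for }q\ne o .$$
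The array $\mathcal X_*$ has multilinear rank $(R,R,R)$ by Lemma 3.2(a) below.

### 2.2. The rank-$R$ set near the base point

The first proposition says that $\Phi$ covers all nearby rank-$R$ arrays, and that only positive $t$ occurs.

PROPOSITION 2.1. *There is an analytic map $\hat p=(\hat g,\hat\mu,\hat t,\hat\sigma)$ on a neighborhood of $\mathcal X_*$ in $\mathbb R^{I\times J\times K}$, with $\hat p(\mathcal X_*)=p_*$, such that every $\mathcal Y\in S_R$ in this neighborhood satisfies*
$$\mathcal Y=\Phi(\hat p(\mathcal Y)),\qquad\hat t(\mathcal Y)>0,\qquad\hat\sigma(\mathcal Y)>0 .$$

By continuity, the same holds on $\overline S_R$ with weak inequalities. The second proposition concerns the contrast
$$\psi(\sigma)=\sum_{i,j,k\in\{1,2\}}(-1)^{i+j+k+1}\log\sigma(i,j,k),$$
in which $\log\sigma(o)$ has coefficient $1$.

PROPOSITION 2.2. *For $p$ near $p_*$, write $\hat p(\Phi(p))=(\tilde g,\tilde\mu,\tilde t,\tilde\sigma)$.*

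(a) *At $p_*$, the functions $\tilde t$ and $\tilde\sigma(o)$ have the same derivatives as $t$ and $\sigma(o)$, respectively.*

(b) *If $t=0$ and $\sigma\ge0$, there are positive numbers $\lambda_\ell$, one for each line $\ell$, such that $\tilde\sigma(q)=\sigma(q)\prod_{\ell\ni q}\lambda_\ell$.*

(c) *There is an analytic function $\chi$ near $p_*$ such that $\psi(\tilde\sigma)=\psi(\sigma)+t\chi(p)$ whenever $\sigma>0$.*

### 2.3. Proof of Theorem 1.2(a)

*The data.* Let $\mathcal N$ be the gradient of $\hat t+\hat\sigma(o)$ at $\mathcal X_*$. This function vanishes at $\mathcal X_*$ and is nonnegative on $\overline S_R$. By Taylor's theorem, there is a $C_0>0$ with
$$\langle\mathcal N,\mathcal Y-\mathcal X_*\rangle\ge-C_0\|\mathcal Y-\mathcal X_*\|^2$$
for $\mathcal Y\in\overline S_R$ near $\mathcal X_*$. After enlarging $C_0$, this holds on all of $\overline S_R$. Take any $0<\epsilon\le1/(4C_0)$ and set $\mathcal Z_*=\mathcal X_*-\epsilon\mathcal N$. Then
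$$\|\mathcal Z_*-\mathcal Y\|^2\ge\|\mathcal Z_*-\mathcal X_*\|^2+\tfrac12\|\mathcal Y-\mathcal X_*\|^2\qquad(\mathcal Y\in\overline S_R).\tag{2.8}$$

By Proposition 2.2(a), the partial derivatives of $\|\mathcal Z_*-\Phi(p)\|^2$ with respect to $t$ and $\sigma(o)$ both equal $2\epsilon$ at $p_*$. Choose a small compact box $\mathcal P$ centered at $p_*$, on which Proposition 2.2 holds, and an open neighborhood $\mathcal U$ of $\mathcal Z_*$, such that
$$\frac{\partial f(\Phi(p))}{\partial t}\ge\epsilon,\qquad\frac{\partial f(\Phi(p))}{\partial\sigma(o)}\ge\epsilon\qquad(p\in\mathcal P,\ \mathcal Z\in\mathcal U).\tag{2.9}$$

By (2.8), we can shrink $\mathcal U$ and choose $\delta_0>0$ such that the set
$$\mathcal S=\{\mathcal Y\in\overline S_R: f(\mathcal Y)\le f_*+\delta_0\}$$
lies in any prescribed ball around $\mathcal X_*$, for all $\mathcal Z\in\mathcal U$. We take this ball small relative to $\mathcal P$. In particular, the arrays in $\mathcal S$ have multilinear rank $(R,R,R)$, their parameters $\hat p$ lie well inside $\mathcal P$, and $\frac12\le\hat\sigma(q)\le2$ for $q\ne o$.

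Decreasing $t$ and $\sigma(o)$ to zero keeps $\Phi(p)$ in $\overline S_R$. Hence, (2.9) gives
$$f(\mathcal Y)\ge f_*+\epsilon\big(\hat t(\mathcal Y)+\hat\sigma(\mathcal Y)(o)\big)\qquad(\mathcal Y\in\mathcal S).\tag{2.10}$$
Taking $\epsilon$ and $\mathcal U$ small also gives the last assertion of the theorem.

*The ALS steps.* Consider an ALS run. If it never enters $\mathcal S$, we are done. Otherwise it stays in $\mathcal S$ from some step on, and we renumber so that $\mathcal Y_0\in\mathcal S$. Put
$$d_n=\|\mathcal Y_{n+1}-\mathcal Y_n\|,\qquad t_n=\hat t(\mathcal Y_n),\qquad\sigma_n=\hat\sigma(\mathcal Y_n).$$
Below, $C$ denotes constants that do not depend on $n$.

Let $\Pi_m(\mathcal Y)$ be the orthogonal projector onto the linear space of arrays obtained from $\mathcal Y$ by a linear map in mode $m$. The component matrices of $\mathcal Y_n$ have full column rank. Hence, a step in mode $m$ is
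$$\mathcal Y_{n+1}=\mathcal Y_n+\omega_n\Pi_m(\mathcal Y_n)(\mathcal Z-\mathcal Y_n).$$
It decreases $f$ by $(2/\omega_n-1)d_n^2\ge\frac\eta2d_n^2$, so
$$\sum_nd_n^2\le\frac2\eta\big(f(\mathcal Y_0)-f_*\big).\tag{2.11}$$

The map $\Pi_m$ is given by projection onto the row space of the mode-$m$ unfolding. It is therefore Lipschitz on compact sets of arrays with multilinear rank $(R,R,R)$. Mode $m$ is selected at some step $l$ with $n\le l<n+M$, and there $\|\Pi_m(\mathcal Y_l)(\mathcal Z-\mathcal Y_l)\|\le d_l/\eta$. It follows that
$$\sum_{m=1}^3\|\Pi_m(\mathcal Y_n)(\mathcal Z-\mathcal Y_n)\|\le C(d_n+\dots+d_{n+M-1}).\tag{2.12}$$

*The scale is bounded by the steps.* Differentiate (2.7) at $\lambda=1$. This shows that $t\,\partial\Phi/\partial t$ is a sum of three arrays, one in the range of each $\Pi_m(\Phi(p))$, with norms bounded on $\mathcal P$. Take the inner product with $\mathcal Y_n-\mathcal Z$ at $p=\hat p(\mathcal Y_n)$. Then (2.9) and (2.12) yield
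$$t_n\le C(d_n+\dots+d_{n+M-1}).\tag{2.13}$$

*The contrast stays bounded.* Write $\hat p(\mathcal Y_n)=(g,\theta)$ with $\theta=(\mu,t_n,\sigma_n)$. A step in mode $m$ gives $\mathcal Y_{n+1}=\Phi(g^+,\theta)$, where $g^+$ differs from $g$ only in mode $m$. The linear map $g_m\mapsto\Phi$ is injective, uniformly near $p_*$. Hence, $\|g^+-g\|\le Cd_n$, with $C$ independent of the run. Since $d_n$ is at most the diameter of $\mathcal S$, we have $(g^+,\theta)\in\mathcal P$. Proposition 2.2(c) now gives
$$|\psi(\sigma_{n+1})-\psi(\sigma_n)|=t_n\,|\chi(g^+,\theta)-\chi(g,\theta)|\le Ct_nd_n .$$
Combining this with (2.13) and (2.11), we obtain
$$\sum_n|\psi(\sigma_{n+1})-\psi(\sigma_n)|\le C\sum_nd_n^2\le C\big(f(\mathcal Y_0)-f_*\big).\tag{2.14}$$

The number $\psi(\sigma_0)$ is finite, because $\mathcal Y_0\in S_R$. The seven terms of $\psi(\sigma_n)$ other than $\log\sigma_n(o)$ are bounded. Thus (2.14) implies $\sigma_n(o)\ge c\,\sigma_0(o)$ for some $c>0$ and all $n$. By (2.10),
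$$\lim_nf(\mathcal Y_n)\ge f_*+\epsilon c\,\sigma_0(o)>f_* .\qquad∎$$

### 2.4. Proof of Theorem 1.2(b)

Let $\mathcal X$ be optimal for some $\mathcal Z\in\mathcal U$. By (2.10), $\hat t(\mathcal X)=0$. Let $\mathcal D(\mathcal X)$ be the derivative $\partial\Phi/\partial\sigma(3,3,3)$ at $\hat p(\mathcal X)$. This parameter can be moved in both directions within $\overline S_R$. Hence, $\mathcal Z-\mathcal X$ is orthogonal to $\mathcal D(\mathcal X)$, as well as to the tangent space of the orbit of $\mathcal X$.

Define $\psi'$ like $\psi$, using the cube $\{3,4\}^3$. A line meets this cube in no points or in two points of opposite sign. By Proposition 2.2(b), $\psi'(\hat\sigma(\Phi(p)))=\psi'(\sigma)$ for $t=0$ and $\sigma\ge0$. So the derivative of $\psi'\circ\hat\sigma$ at $\mathcal X$ vanishes on the tangent space of the orbit, but not on $\mathcal D(\mathcal X)$. Therefore, $\mathcal D(\mathcal X)$ is not tangent to the orbit.

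The arrays of multilinear rank $(R,R,R)$ with a given core form at most one orbit. Consider the pairs $(\mathcal X,\mathcal E)$ in which $\mathcal X$ lies on this orbit, $\mathcal D(\mathcal X)$ is defined and not tangent to it, and $\mathcal E$ is orthogonal to both the tangent space and $\mathcal D(\mathcal X)$. These pairs form a manifold of dimension $IJK-1$. Their sums $\mathcal X+\mathcal E$ thus form a null set. A countable union of null sets is null. ∎

## 3. Theoretical results

### 3.1. Results on the subspaces and the limiting core

Let $V$ be admissible and $W=V^\perp$. For $x\in\mathbb R^6$, define the bilinear form $F_x(v,w)=\sum_ix(i)v(i)w(i)$ on $V\times W$.

LEMMA 3.1.

(a) *For $i\neq j$, each of $V$ and $W$ contains a vector with entry $0$ at $i$ and entry $1$ at $j$.*

(b) *$F_x=0$ if and only if $x$ is constant.*

(c) *If $F_x$ has rank at most $1$, then $x$ is constant outside one index.*

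(d) *If $F_x(v,w)=0$ whenever $v(i)=w(i)=0$, then $x$ is constant outside $i$.*

*Proof.* Regard $V$ as the linear forms on $\mathbb R^3$, evaluated at the six rows. Quadratic forms on $\mathbb R^3$ have dimension 6, so the rows are nonzero and pairwise nonproportional. This proves (a) for $V$. If (a) fails for $W$, then $\mathbf e_j\in V+\mathbb R\mathbf e_i$, so a nonzero linear form vanishes on four rows. Its product with a form vanishing on the other two rows contradicts admissibility.

In (c), there are independent $v_1,v_2\in V$ with $xv_1,xv_2\in V$. In (d), take a basis $v_1,v_2$ of the forms vanishing on row $i$; then $xv_1,xv_2\in V+\mathbb R\mathbf e_i$. In both cases there are $\bar v_1,\bar v_2\in V$ with $xv_l=\bar v_l$ on every row that is not a common zero of $v_1,v_2$. The quadratic form $v_1\bar v_2-v_2\bar v_1$ vanishes on all six rows and hence identically. So $\bar v_l=\lambda v_l$ for one scalar $\lambda$, and $x=\lambda$ outside the common zeros. There is at most one common zero among the rows. This proves (c) and (d). Finally, (b) follows from (c) and (a). ∎

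For subspaces of $\mathbb F$, let juxtaposition denote the span of the pointwise products. Parts (a) and (b) imply
$$E_2E_3=\mathbf 1^\perp\otimes\mathbb R^6\otimes\mathbb R^6,\qquad O_2E_3=\mathbb R^6\otimes V_2\otimes\mathbb R^6,\qquad E_2O_3=\mathbb R^6\otimes\mathbb R^6\otimes W_3.\tag{3.1}$$
Consequently,
$$\Omega_0(a,N_2,N_3)=0\iff a\in N_1.\tag{3.2}$$
The cyclic permutations of (3.1) and (3.2) hold as well.

Let $\mathbf b_q',\mathbf b_q''$ be the vectors representing $b\mapsto(P_2b)'(q)$ and $b\mapsto(P_2b)''(q)$, padded with $r$ zeros. Define $\mathbf c'_q,\mathbf c''_q$ in the same way with $P_3$. Note that $\mathbf b'_q\perp\mathbf b_q''$ and $\mathbf c'_q\perp\mathbf c''_q$. The next lemma shows that the pairs can be recognized in the limit.

LEMMA 3.2. *Let $\mathcal X=\operatorname{blockdiag}(\mathcal G(\mu,0,\sigma),\mathcal I_r)$, with any admissible $\mu$ and any $\sigma$.*

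(a) *$\mathcal X$ has multilinear rank $(R,R,R)$.*

(b) *Up to scale, $L(\mathcal X)$ contains exactly $216+r$ matrices of rank $1$. They are $\mathbf b_q'\mathbf c_q'^T$ for $q\in Q$ and $\mathbf e_i\mathbf e_i^T$ for $i>432$.*

(c) *The matrix $\mathbf x\mathbf c_q'^T+\mathbf b_q'\mathbf y^T+\kappa\,\mathbf b_q''\mathbf c_q''^T$ lies in $L(\mathcal X)$ if and only if $\kappa=0$ and, for some $\lambda$,*
$$\mathbf x-\lambda\mathbf b_q''\in\mathbb R\mathbf b_q',\qquad\mathbf y-\lambda\mathbf c_q''\in\mathbb R\mathbf c'_q .$$

The following lemma forces a single common scale.

LEMMA 3.3. *Let $T_1,T_2,T_3$ be linear operators on $N_1,N_2^\perp,N_3^\perp$, respectively. Suppose that*
$$\begin{aligned}\Omega_0(T_1a,b,c)&=\Omega_0(a,T_2b,c)&&\text{on }N_1\times N_2^\perp\times N_3,\\ \Omega_0(T_1a,b,c)&=\Omega_0(a,b,T_3c)&&\text{on }N_1\times N_2\times N_3^\perp.\end{aligned}$$
*Then all three operators are multiplication by the same scalar.*

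Finally, we determine the perturbations of (2.4). Give $\mathbb V$ the commutative and associative product
$$a*_sb=(a'b'+s\,a''b'',\ a'b''+a''b'),$$
so that $\Omega_s(a,b,c)=\langle(a*_sb*_sc)''\rangle$. Let $\nu=(u_1,u_2,\lambda)\in\mathbb V\times\mathbb V\times\mathbb F$ be near $\nu_*=((\mathbf 1,0),(\mathbf 1,0),\mathbf 1)$. Define $u_3$ by $u_1*_su_2*_su_3=(1/\lambda,0)$. Let $\Theta_s(\nu)$ be the triple of maps $a\mapsto u_m*_s(a',\lambda a'')$. Then
$$\Omega_s[\Theta_s(\nu)]=\Omega_{\lambda^2s},\qquad\Theta_s(\nu_*)=\mathrm{id}.\tag{3.3}$$

In Lemma 3.4 and section 3.2, the symbols $N_m,P_m,D$ refer to $\mu_*$, and a superscript $\mu$ indicates another triple. Subspaces near $N_m$ are graphs of maps $\delta_m:N_m\to N_m^\perp$. Let $\Psi(s,\delta)$ be the restriction of $\Omega_s[\mathrm{id}+\delta]$ to $N_1\times N_2\times N_3$. Let $\delta(\nu,\mu)$ describe the images of the spaces $N_m^\mu$ under $\Theta_0(\nu)$. By (2.4) and (3.3), $\Psi(0,\delta(\nu,\mu))=0$.

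LEMMA 3.4. *The kernel of the derivative of $\Psi$ at $(0,0)$ consists of the pairs $(0,\dot\delta)$ with $\dot\delta$ in the range of the derivative of $\delta(\nu,\mu)$ at $(\nu_*,\mu_*)$.*

Lemmas 3.2–3.4 are proven in the appendix.

### 3.2. Proof of Proposition 2.1

All functions of $\mathcal Y$ constructed below are analytic on a full neighborhood of $\mathcal X_*$. Identities representing $\mathcal Y$ are asserted only for $\mathcal Y\in S_R$. We use repeatedly that the least squares solution of a linear system of full column rank is analytic in the data.

*Step 1: the size of the array.* Suppose that $\mathcal Y$ has rank at most $\rho$ and that its leading $\rho\times\rho\times\rho$ subarray $\mathcal Y^0$ has multilinear rank $(\rho,\rho,\rho)$. Then the leading blocks of the component matrices are invertible, so $\mathcal Y=\mathcal Y^0[g]$. Each $g_m$ solves a linear system whose coefficient matrix is an unfolding of $\mathcal Y^0$, and is therefore analytic in $\mathcal Y$. Taking $\rho=R$, we may assume $I=J=K=R$.

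*Step 2: locating the components.* Fix $q$ and omit it from the notation. By Lemma 3.2(c), there is a linear functional $\Lambda$ on matrices with
$$\Lambda(L(\mathcal X_*))=0,\qquad\Lambda(\mathbf x\mathbf c'^T+\mathbf b'\mathbf y^T)=0\ \text{ for all }\mathbf x,\mathbf y,\qquad\Lambda(\mathbf b''\mathbf c''^T)=1.\tag{3.4}$$
For $\mathbf x\perp\mathbf b'$ and $\mathbf y\perp\mathbf c'$, let $G_{\mathcal Y}(\mathbf x,\mathbf y)$ be the projection of $(\mathbf b'+\mathbf x)(\mathbf c'+\mathbf y)^T$ onto $L(\mathcal Y)^\perp$. By Lemma 3.2(c), the derivative of $G_{\mathcal X_*}$ at zero has kernel $\mathbb R(\mathbf b'',\mathbf c'')$.

Project the equation $G_{\mathcal Y}=0$ onto the range of this derivative. By the implicit function theorem, the small solutions of the projected equation form a curve $(\mathbf x(u),\mathbf y(u))$, analytic in $u$ and $\mathcal Y$. For $\mathcal Y=\mathcal X_*$, we parametrize it to pass through zero with velocity $(\mathbf b'',\mathbf c'')$. By (3.4), $\Lambda G_{\mathcal X_*}=u^2+O(u^3)$ on this curve.

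The Weierstrass preparation theorem shows that, on the curve, $\Lambda G_{\mathcal Y}$ is a nonvanishing function times $(u-u_0)^2-s(q)$. Here, $u_0$ and $s(q)$ are analytic in $\mathcal Y$ and vanish at $\mathcal X_*$. Weierstrass division by this quadratic gives
$$\mathbf b'+\mathbf x(u)\equiv\hat{\mathbf b}'+(u-u_0)\hat{\mathbf b}'',\qquad\mathbf c'+\mathbf y(u)\equiv\hat{\mathbf c}'+(u-u_0)\hat{\mathbf c}''.$$
The four new vectors are analytic in $\mathcal Y$ and equal $\mathbf b',\mathbf b'',\mathbf c',\mathbf c''$ at $\mathcal X_*$.

Thus, up to scale, $L(\mathcal Y)$ contains at most two rank-1 matrices near $\mathbf b'\mathbf c'^T$. At $\mathbf e_i\mathbf e_i^T$ with $i>432$, the corresponding derivative is injective. There is at most one rank-1 matrix nearby, and its factors are given by analytic functions of $\mathcal Y$. By Lemma 3.2(b) and compactness, there are no others.

For $\mathcal Y\in S_R$, the $R$ matrices $\mathbf b_i\mathbf c_i^T$ of (1.1) form a basis of $L(\mathcal Y)$. Since $R=2\cdot216+r$, all these upper bounds are attained. Hence, $s(q)>0$, and the pair at $q$ is
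$$\big(\hat{\mathbf b}'\pm\sqrt{s(q)}\,\hat{\mathbf b}''\big)\big(\hat{\mathbf c}'\pm\sqrt{s(q)}\,\hat{\mathbf c}''\big)^T.\tag{3.5}$$

*Step 3: the nondiverging components.* Consider the component whose slice is $\hat{\mathbf b}\hat{\mathbf c}^T\approx\mathbf e_i\mathbf e_i^T$, with $i>432$. Step 2 applied to the mode-2 slices shows that its first vector is proportional to an analytic vector $\hat{\mathbf a}$, equal to $\mathbf e_i$ at $\mathcal X_*$. The solution $x$ of $\mathcal Y(x,\cdot,\cdot)=\hat{\mathbf b}\hat{\mathbf c}^T$ is analytic and also equals $\mathbf e_i$ at $\mathcal X_*$. The component is then $\hat{\mathbf a}\circ\hat{\mathbf b}\circ\hat{\mathbf c}/(\hat{\mathbf a}^Tx)$.

Subtract these $r$ components and apply Step 1 with $\rho=432$. This reduces the proof to $I=J=K=R=432$.

*Step 4: a single scale.* Apply Step 2 in this size. Let $B:\mathbb V\to\mathbb V$ have rows $\hat{\mathbf b}_q'^T,\hat{\mathbf b}_q''^T$, and define $C$ similarly. At $\mathcal X_*$, we have $B=P_2$ and $C=P_3$. By (2.2) and (3.5),
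$$\mathcal Y(Ha,b,c)=\Omega_s(a,Bb,Cc),$$
with $H$ analytic and invertible on $S_R$. By (2.6), $H=\mathrm{id}-P_1$ at $\mathcal X_*$.

Block elimination with respect to $N_m\oplus N_m^\perp$ gives
$$H=k_1\operatorname{diag}(T_1,\mathrm{id})h_1^{-1},\quad B=h_2\operatorname{diag}(\mathrm{id},T_2)k_2^{-1},\quad C=h_3\operatorname{diag}(\mathrm{id},T_3)k_3^{-1}.$$
All factors are analytic, with $h=k=\mathrm{id}$ and $T_m=0$ at $\mathcal X_*$. Hence,
$$\mathcal Y[k](T_1a_-+a_+,\,b,\,c)=\Omega_s[h](a,\ b_-+T_2b_+,\ c_-+T_3c_+).\tag{3.6}$$

Restrict (3.6) to $N_1\times N_2^\perp\times N_3$ and $N_1\times N_2\times N_3^\perp$. This is a homogeneous linear system in $(T_1,T_2,T_3)$ with analytic coefficients. At $\mathcal X_*$, it is the system of Lemma 3.3. After adding the equation $\operatorname{tr}T_1=\dim N_1$, it therefore has full column rank. Its least squares solution $(U_1,U_2,U_3)$ is analytic and consists of identities at $\mathcal X_*$.

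On $S_R$, we obtain $T_m=tU_m$ with $t=\operatorname{tr}T_1/\dim N_1$. Here $t\ne0$, since $H$ is invertible. Absorbing the $U_m$ into $k$ turns (3.6) into
$$\mathcal Y[k]=t^{-1}\,\Omega_s[hD(t)].\tag{3.7}$$

*Step 5: the subspaces.* Restrict $(\nu,\mu)$ to an analytic submanifold through the base point on which $\delta(\nu,\mu)$ is an immersion, with the same range of the derivative at that point. Complete these parameters to local coordinates $(\nu,\mu,z)$ for $\delta$, with $z=0$ giving $\delta(\nu,\mu)$. Since $\Psi$ vanishes for $(s,z)=0$, we can write
$$\Psi=\mathbf F\cdot(s,z),$$
where the matrix $\mathbf F$ is analytic in $(s,\nu,\mu,z)$. By Lemma 3.4, it has full column rank near the base point.

Now let $(\nu,\mu,z)$ be the coordinates of the spaces $h_mN_m$. Restricting (3.7) to $N_1\times N_2\times N_3$ gives $\Psi=t\,\Xi$, with $\Xi$ analytic in $\mathcal Y$. By (2.6), $\Xi=\mathbf F\cdot(\sigma_*,0)$ at $\mathcal X_*$. Hence,
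$$(s,z)=t\,(s_1,z_1),\tag{3.8}$$
where $(s_1,z_1)$ is analytic and equals $(\sigma_*,0)$ at $\mathcal X_*$.

Put $\sigma=\lambda^2s_1$ and $h'=\Theta_s(\nu)^{-1}h$. By (3.3) and (3.7),
$$\mathcal Y[k]=\mathcal G(\mu,t,\sigma)\big[D^\mu(t)^{-1}h'D(t)\big].$$
In each mode, omitting the index $m$, the map in brackets equals
$$P^\mu h'P+(\mathrm{id}-P^\mu)h'(\mathrm{id}-P)+tP^\mu h'(\mathrm{id}-P)+t^{-1}(\mathrm{id}-P^\mu)h'P.\tag{3.9}$$

Up to an analytic factor on the right, $(\mathrm{id}-P^\mu)h'P$ is $(\mathrm{id}-P^\mu)\Theta_s(\nu)^{-1}(\mathrm{id}+\delta)$. This function of $(s,\nu,\mu,z)$ vanishes for $(s,z)=0$. Its $s$-derivative at the base point vanishes too, because $\Theta_s(\nu_*)=\mathrm{id}$. By (3.8), the last term of (3.9) therefore agrees on $S_R$ with an analytic function that is zero at $\mathcal X_*$.

So (3.9) is analytic and equals the identity at $\mathcal X_*$. Multiplying it by $k^{-1}$ on the right gives $\hat g$, and we take $(\hat\mu,\hat t,\hat\sigma)=(\mu,t,\sigma)$.

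Finally, $t\sigma=\lambda^2s>0$ on $S_R$. Since $\sigma(q)$ is near $1$ for $q\ne o$, we get $t>0$ and then $\sigma>0$. ∎

### 3.3. Proof of Proposition 2.2

For a line $\ell$, let $\mathbf 1_\ell$ be its indicator and put $\iota_\ell=(0,\mathbf 1_\ell)$. If $\ell_1,\ell_2,\ell_3$ are the three lines through $q$, then (2.5) gives
$$\mathcal G(\mu,t,\sigma)(\iota_{\ell_1},\iota_{\ell_2},\iota_{\ell_3})=\sigma(q).\tag{3.10}$$

*Proof of* (a). The identity $\Phi\circ\hat p\circ\Phi=\Phi$ holds for $t>0$ and $\sigma>0$ near $p_*$. By analyticity it holds on a full neighborhood. It thus suffices to show that, for a curve through $p_*$, the velocity $\dot\Phi$ determines $\dot t$ and $\dot\sigma(o)$. Passing to the leading subarray, we may assume $I=J=K=R$.

Take the three lines through $o$. By (2.6) and $\sigma_*(o)=0$, the form $\mathcal X_*$ vanishes as soon as two of its arguments are the corresponding $\iota_{\ell_m}$. So variations of $g$ do not contribute to $\dot\Phi(\iota_{\ell_1},\iota_{\ell_2},\iota_{\ell_3})$. By (3.10), this number is $\dot\sigma(o)$.

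Next, fix $q\ne o$ and put $a(p)=g_1^{-1}(tP_1^\mu+\mathrm{id}-P_1^\mu)(0,\mathbf e_q)$, padding with zeros where needed. By (2.5),
$$\Phi(p)(a(p),\cdot,\cdot)=\mathbf b'(p)\mathbf c'(p)^T+t\sigma(q)\,\mathbf b''(p)\mathbf c''(p)^T,$$
where the vectors are analytic and equal $\mathbf b'_q,\mathbf c'_q,\mathbf b''_q,\mathbf c''_q$ at $p_*$. Differentiating and using (3.4) gives $\Lambda\big(\dot\Phi(a(p_*),\cdot,\cdot)\big)=\dot t$.

*Proof of* (b). For $t\ge0$ and $\sigma\ge0$ near $p_*$, count the rank-1 matrices in $L(\Phi(p))$ up to scale. By Lemma 3.2(b) and (2.1), their number is
$$\begin{cases}216+r&\text{if }t=0,\\ 431+r&\text{if }t>0,\ \sigma(o)=0,\\ 432+r&\text{if }t>0,\ \sigma(o)>0.\end{cases}\tag{3.11}$$
Hence, $t=0$ implies $\tilde t=0$. The two $R\times R\times R$ cores are then related by $\tilde{\mathcal X}=\mathcal X[h]$, with $h$ near the identity.

By Lemma 3.2(b), $h_2^T\mathbf b'_q$ is proportional to $\tilde{\mathbf b}'_q$, and $h_2^T\mathbf e_i$ is proportional to $\mathbf e_i$ for $i>432$. The same holds in mode 3. Lemma 3.2(c) then gives $h_2^T\mathbf b''_q\in\operatorname{span}(\tilde{\mathbf b}'_q,\tilde{\mathbf b}''_q)$. It follows that, for a 2-line $\ell$, the vector $h_2\iota_\ell$ lies in $\mathbb V$ and its projection onto $N_2^\mu$ is $\lambda_\ell\iota_\ell$, with $\lambda_\ell$ near $1$.

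By cyclic symmetry, the same holds in all modes. Insert the three vectors $h_m\iota_{\ell_m}$ into (2.6). The first three terms vanish, because $\Omega_0$ is zero when two arguments have zero first part. Together with (3.10), this proves (b).

*Proof of* (c). By (3.11), the analytic function $\tilde\sigma(o)$ vanishes where $\sigma(o)=0$ and $t>0$. So it vanishes on the hyperplane $\sigma(o)=0$ near $p_*$, and $\tilde\sigma(o)/\sigma(o)$ is analytic. By (a), this quotient equals $1$ at $p_*$.

Therefore, $\psi(\tilde\sigma)-\psi(\sigma)$ extends analytically to a neighborhood of $p_*$. By (b), it vanishes for $t=0$ and $\sigma>0$, since each $\log\lambda_\ell$ cancels in the contrast. Hence, it is divisible by $t$. ∎

## 4. When good starting values suffice

We say that $\mathcal X$ has *Jordan form* if it has multilinear rank $(R,R,R)$ and an $R\times R\times R$ core whose slice space consists of the polynomials in a matrix $\mathbf M$ with real eigenvalues and one Jordan block per eigenvalue. This includes the decompositions of [15] when the two free entries of each $3\times3\times3$ canonical block are nonzero.

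PROPOSITION 4.1. *Suppose that all optimal points for $\mathcal Z$ have multilinear rank $(R,R,R)$. Suppose also that they all have Jordan form, or that $R\le5$. Then there is a $\delta_0>0$ such that every ALS run with $f(\mathcal Y_0)\le f_*+\delta_0$ satisfies $f(\mathcal Y_n)\to f_*$.*

*Proof.* For small $\delta_0$, the compact set $\mathcal S=\{\mathcal Y\in\overline S_R:f(\mathcal Y)\le f_*+\delta_0\}$ is close to the set of optimal points. In particular, its elements have multilinear rank $(R,R,R)$. We claim that it meets only finitely many orbits.

For $R\le5$, Jagiełła and Jelisiejew [9, Theorem 1.1] proved that there are finitely many complex orbits of $R\times R\times R$ arrays with border rank $R$ and multilinear rank $(R,R,R)$. The real points of a complex orbit form finitely many real orbits.

In the Jordan case, consider a core of border rank $R$ near one of Jordan form. Multiply its slices by the inverse of a slice near the identity. The resulting matrices commute and have real eigenvalues, since this holds for rank-$R$ cores and passes to limits. One of them is near $\mathbf M$ and therefore has one Jordan block per eigenvalue. The matrices commuting with it are its polynomials, so these make up the slice space. The orbit is determined by the block sizes, which proves the claim.

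Each orbit is a semialgebraic manifold, on which $f$ has finitely many critical values by the semialgebraic Sard theorem [1]. Decrease $\delta_0$ until none of these values lies in $(f_*,f_*+\delta_0]$. Estimates (2.11) and (2.12) hold on $\mathcal S$. They show that any accumulation point of the run is a critical point of $f$ on its orbit. Its error must be $f_*$. ∎

## 5. Discussion

Theorem 1.2 and Proposition 4.1 address the working assumption that some ALS run attains the infimum in the limit. The assumption is justified when the optimal points have Jordan form. It is false on an open set of data, within the range $R\le\min(I,J,K)$ considered in [15] and with optimal points of full multilinear rank.

Near a Jordan form there are only finitely many orbits. Near our boundary point there is a continuum of them, and ALS moves between them too slowly to reach the best one. Refitting with a fixed core from a countable list does not help, by Theorem 1.2(b).

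The gap in Theorem 1.2(a) cannot be uniform over all runs, since one may start with an error arbitrarily close to $f_*$. We have also not estimated how often the failure occurs for random data. Definition 1.1 covers relaxation and noncyclic orders, but not regularized ALS, extrapolation of all component matrices at once, or Gauss–Newton methods.

The value $432=2\cdot6^3$ comes from the grid, and we do not expect it to be minimal. For optimal points of multilinear rank $(R,R,R)$, the smallest $R$ at which ALS can fail from every starting value on an open set of data lies between 6 and 432. Determining it is an open problem.

## Appendix. Proofs

The arguments below use only Lemma 3.1, whose assertions are symmetric in $V$ and $W$. Hence, they apply under any permutation of the modes. We use Lemma 3.1(a) freely to choose vectors with one prescribed zero entry and one prescribed nonzero entry. In particular:

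- For distinct $q,\bar q\in Q$, some element of $E_m$ vanishes at $q$ but not at $\bar q$.
- No nonzero element of $V_m$, $W_m$, or $N_m$ is supported at a single point.

We write $*$ for $*_0$. Note that $\Omega_0(a,\cdot,c)=0$ if and only if $a*c=0$.

LEMMA A.1. *Let $S$ be a point or a $1$-line, and let $x\in\mathbb F$. Suppose that $\langle xbc\rangle=0$ for all $(b,c)\in O_2\times E_3$ with $c|_S=0$, and for all $(b,c)\in E_2\times O_3$ with $b|_S=0$. Then $x$ is congruent modulo $E_1$ to a function supported on $S$.*

*Proof.* Let $(\cdot,j_0,k_0)$ be the 1-line containing $S$. Fix $i$ and put $\mathbf X=x(i,\cdot,\cdot)$. Take for $b$ the indicator of $(i,\cdot,k)$, and take $c=w\otimes v\otimes\mathbf e_k$ with $w(i)=1$. This gives $v^T\mathbf X\mathbf e_k=0$ for $v\in V_2$ whenever $k\neq k_0$ or $v(j_0)=0$.

So the columns of $\mathbf X-\lambda\mathbf e_{j_0}\mathbf e_{k_0}^T$ lie in $W_2$ for some $\lambda$. Likewise, the rows of $\mathbf X-\lambda'\mathbf e_{j_0}\mathbf e_{k_0}^T$ lie in $V_3$ for some $\lambda'$. Computing $v^T\mathbf Xw$ for $v\in V_2$, $w\in W_3$ in both ways gives $\lambda=\lambda'$. This settles the case of a line.

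If $S=\{q\}$, we may now assume that $x$ is supported on the line. For another point $\bar q$ of the line, let $b$ be the indicator of the 2-line through $\bar q$, and choose $c$ with $c(q)=0\ne c(\bar q)$. Then $x(\bar q)=0$. ∎

*Proof of Lemma 3.2.* Matrices in $L(\mathcal X)$ are block-diagonal with respect to the last $r$ coordinates. Rank is additive over these blocks, and in (c) the off-diagonal blocks force the last $r$ entries of $\mathbf x$ and $\mathbf y$ to vanish. So we may take $r=0$. Let $\mathbf M=\mathcal X(a,\cdot,\cdot)$.

If $a_-\ne0$, then $a_-*N_3$ and $a_-*N_2$ are nonzero. By (2.4) and (2.6), $\mathbf M$ is then nonzero on both $N_2^\perp\times N_3$ and $N_2\times N_3^\perp$. It vanishes on $N_2^\perp\times N_3^\perp$, so its rank is at least 2. If $a_-=0$, then
$$\mathbf M=\Omega_0(a,P_2\cdot,P_3\cdot)=\sum_qa''(q)\,\mathbf b_q'\mathbf c_q'^T+\sum_qa'(q)\big(\mathbf b_q''\mathbf c_q'^T+\mathbf b_q'\mathbf c_q''^T\big).\tag{A.1}$$
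Together with (3.2) and symmetry, this proves (a). Since (A.1) depends only on $a$ modulo $N_1$, it lies in $L(\mathcal X)$ for every $a\in\mathbb V$. This gives the matrices listed in (b) and (c).

For (b), suppose that (A.1) has rank 1. It vanishes on $O_2\times O_3$, so it also vanishes on $E_2\times O_3$ or on $O_2\times E_3$. Assume the first. By (3.1), all 3-lines of $a'$ lie in $V_3$. For fixed $i$ and $v\in V_2$, the vector $k\mapsto\sum_ja'(i,j,k)v(j)$ thus lies in $V_3$.

If this vector is nonzero, it has two nonzero entries $k_1,k_2$. The indicators of $(i,\cdot,k_l)$ and the vectors $w\otimes v\otimes\mathbf e_{k_l}$ with $w(i)=1$ then give a nonsingular diagonal $2\times2$ restriction of $\mathbf M$. This is impossible. So $a'\in E_1$, and only the first sum in (A.1) remains.

Let $F_{jk}$ be the form on $V_1\times W_1$ defined by $a''(\cdot,j,k)$. On $E_2\times E_3$, we have
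$$\mathbf M(v\otimes\mathbf e_j\otimes\bar w,\ w\otimes\bar v\otimes\mathbf e_k)=F_{jk}(v,w)\,\bar w(k)\,\bar v(j).\tag{A.2}$$
Write $\mathbf M=\mathbf x\mathbf y^T$. Then $F_{jk}\ne0$ exactly when $\mathbf x$ is nonzero on the part of $E_2$ supported on plane $j$ and $\mathbf y$ is nonzero on the part of $E_3$ supported on plane $k$. In that case, the first restriction depends on $\bar w$ only through $\bar w(k)$, which determines $k$. Similarly, the second determines $j$. So only one $F_{jk}$ is nonzero. Lemma 3.1(c) completes the proof of (b).

For (c), let $\mathbf M$ have the stated form. On $N_2^\perp\times N_3$, it vanishes whenever $c'(q)=0$. So $a_-*(c',0)=0$ for all $c'\in E_3$ vanishing at $q$. Hence, $a_-$ is supported at $q$ and must be zero. Now (A.1) applies, and restriction to $O_2\times O_3$ gives $\kappa=0$.

By Lemma A.1, $a'\equiv\lambda\mathbf e_q$ modulo $E_1$. Subtract $\lambda(\mathbf b_q''\mathbf c_q'^T+\mathbf b_q'\mathbf c_q''^T)$ from $\mathbf M$. The remainder is given by (A.2), and it vanishes when both arguments vanish at $q$.

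If $q$ is not on the line $(\cdot,j,k)$, this can be arranged with $\bar w(k)=\bar v(j)=1$ and arbitrary $v,w$. So $F_{jk}=0$. On the line through $q$, Lemma 3.1(d) applies. Thus the remainder is a multiple of $\mathbf b'_q\mathbf c_q'^T$, which proves (c). ∎

*Proof of Lemma 3.3.* By the hypotheses and (2.4),
$$\sum_la_l*c_l=0\quad\Longrightarrow\quad\sum_l(T_1a_l)*c_l=0,\tag{A.3}$$
whenever $a_l\in N_1$ and either all $c_l\in N_3$ or all $c_l\in N_2$.

First take $a=(0,\mathbf 1_\ell)$ for a 1-line $\ell$. Applying (A.3) with $c=(0,\mathbf 1)$ shows that $(T_1a)'=0$. Applying it with the elements of $E_3$ that vanish on $\ell$ shows that $T_1a$ is supported on $\ell$. Hence, $T_1(0,x)=(0,\lambda x)$ for a function $\lambda$ that does not depend on $i$.

Next take $a=(\mathbf e_i\otimes w\otimes v,0)$. The elements of $E_3$ vanishing on the 1-plane $i$ show that $T_1a$ is supported on this plane. As $(T_1a)''\in O_1$, it follows that $(T_1a)''=0$. The indicators of 3-lines and 2-lines show that $(T_1a)'(i,j,k)=0$ whenever $w(j)=0$ or $v(k)=0$.

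By bilinearity, $T_1(x,0)=(\rho x,0)$ for some $\rho\in\mathbb F$. Since $\rho E_1\subset E_1$, Lemma 3.1(b) shows that $\rho$ depends only on $i$.

By (3.1), every $z\in W_1\otimes\mathbb R^6\otimes V_3$ lies in both $O_1E_3$ and $E_1O_3$. Applying (A.3) to the difference of the two resulting expressions for $(0,z)$ gives $\lambda z=\rho z$. So $\lambda=\rho$, and this function is constant. Thus $T_1$ is a scalar. By (3.2), $T_2$ and $T_3$ equal the same scalar. ∎

*Proof of Lemma 3.4.* One inclusion is clear. For the other, drop the dots. A kernel element satisfies
$$\langle s\,a''b''c''\rangle+\Omega_0(\delta_1a,b,c)+\Omega_0(a,\delta_2b,c)+\Omega_0(a,b,\delta_3c)=0\tag{A.4}$$
on $N_1\times N_2\times N_3$. We regard the values of $\delta_m$ modulo $N_m$ and write
$$\delta_m(x,0)=(\alpha_mx,\beta_mx),\qquad\delta_m(0,x)=(\gamma_mx,\zeta_mx).$$
Variations of $\nu$ make the $\alpha_m$ multiplication by three arbitrary functions. Independently, they make the $\beta_m$ multiplication by any three functions with sum zero. We subtract such variations, and variations of $\mu$, until nothing remains.

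*Three arguments in the spaces $O_m$.* Only the first term of (A.4) survives. The indicators of the three lines through $q$ give $s(q)=0$.

*Two arguments in the spaces $O_m$.* On $O_1\times O_2\times E_3$, we get
$$\langle(\gamma_1a)bc\rangle+\langle a(\gamma_2b)c\rangle=0.$$
Use this equation, its analogue on $O_1\times E_2\times O_3$, and Lemma A.1. They show that $\gamma_1\mathbf 1_\ell$ may be taken to be supported on $\ell$. So each $\gamma_m$ is multiplication by a function $\lambda_m$. The equation and its analogues now give
$$\lambda_1+\lambda_2=\lambda_1+\lambda_3=\lambda_2+\lambda_3=0.$$
Hence, all $\gamma_m$ vanish.

*No argument in the spaces $O_m$.* Here,
$$\langle(\beta_1a)bc+a(\beta_2b)c+ab(\beta_3c)\rangle=0.$$
Let $a$ be supported on the 1-plane $i$. Take $b=v\otimes\mathbf e_j\otimes\bar w$ and $c=w\otimes\bar v\otimes\mathbf e_k$ with $v(i)=w(i)=0$, so that $ab=ac=0$. By Lemma 3.1(d), $\beta_1a$ is constant outside $i$ on each 1-line. Modulo $O_1$, we may therefore take it to be supported on plane $i$.

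Do the same in all modes. For $a,b,c$ supported on the three planes through $q$, the equation then involves only values at $q$. In particular, $a(q)=0$ implies $(\beta_1a)(q)=0$. So the $\beta_m$ are multiplications by functions, and these have sum zero. We remove them by a variation of $\nu$.

*One argument in the spaces $O_m$.* For a 1-line $\ell=(\cdot,j_0,k_0)$ and $(b,c)\in E_2\times E_3$, we have
$$\langle(\zeta_1\mathbf 1_\ell)bc\rangle+\langle\mathbf 1_\ell(\alpha_2b)c\rangle+\langle\mathbf 1_\ell\,b(\alpha_3c)\rangle=0.\tag{A.5}$$
Suppose $c|_\ell=0$. We claim that $(\alpha_3c)|_\ell\in W_1$. We may assume that $c$ is supported on one 3-plane. Any $v\in V_1$ is then the restriction to $\ell$ of some $b=v\otimes\mathbf e_{j_0}\otimes\bar w$ with $bc=0$, and (A.5) proves the claim.

Together with the symmetric claim for $\alpha_2$, this shows that the following forms on $V_1\times W_1$ are well defined:
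$$\eta^3_\ell(v,w)=v^T(\alpha_3c)|_\ell\quad(c|_\ell=w),\qquad\eta^2_\ell(v,w)=w^T(\alpha_2b)|_\ell\quad(b|_\ell=v).$$
Define the forms for 2-lines and 3-lines cyclically. Let $\mathbb D_m$ be the space of forms $F_x$ on $V_m\times W_m$. Taking $b$ and $c$ in (A.5) on the two planes through $\ell$ gives
$$\eta_\ell^2+\eta_\ell^3\in\mathbb D_1.\tag{A.6}$$

Fix a 3-plane $k$. Pair $\alpha_3(w\otimes\bar v\otimes\mathbf e_k)$ with $v\otimes\bar w\otimes\mathbf e_k$, where $v\in V_1$ and $\bar w\in W_2$. Summing first over 1-lines and then over 2-lines gives
$$\sum_j\eta^3_{(\cdot,j,k)}\otimes F_{\mathbf e_j}=\sum_iF_{\mathbf e_i}\otimes\eta^3_{(i,\cdot,k)}.\tag{A.7}$$
By Lemma 3.1(b), the only relation among the $F_{\mathbf e_j}$ is that their sum is zero. So $\eta^3_{(\cdot,j,k)}$ modulo $\mathbb D_1$ does not depend on $j$. Symmetrically, $\eta^2_{(\cdot,j,k)}$ modulo $\mathbb D_1$ does not depend on $k$. By (A.6), both classes are independent of the line.

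A variation of $V_1$ adds an arbitrary common form to the $\eta^2_\ell$ of all 1-lines and subtracts it from their $\eta^3_\ell$. It does not affect the forms of other lines. Doing this in all three directions, we may assume that all forms belonging to $m$-lines lie in $\mathbb D_m$.

In plane $k$, write $\eta^3_{(\cdot,j,k)}=F_{x(\cdot,j)}$ and $\eta^3_{(i,\cdot,k)}=F_{y(i,\cdot)}$. By (A.7), $x-y$ is the sum of a function of $i$ and a function of $j$. Adding constants along lines does not change the forms, so we may take $x=y$. Then, for $c\in E_3$, the restriction of $\alpha_3c-xc$ to this plane has all 1-lines in $W_1$ and all 2-lines in $V_2$.

Hence, modulo $E_3$, the map $\alpha_3$ is multiplication by a function. The same holds for $\alpha_1$ and $\alpha_2$, and a variation of $\nu$ removes all three. Finally, (A.5) and (3.1) give $\zeta_1=0$ modulo $O_1$, and likewise in the other modes. ∎

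## References

[1] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[2] J. Buczyński and J. M. Landsberg, *On the third secant variety*, J. Algebraic Combin., 40 (2014), pp. 475–502.

[3] J. D. Carroll and J. J. Chang, *Analysis of individual differences in multidimensional scaling via an n-way generalization of Eckart–Young decomposition*, Psychometrika, 35 (1970), pp. 283–319.

[4] V. de Silva and L.-H. Lim, *Tensor rank and the ill-posedness of the best low-rank approximation problem*, SIAM J. Matrix Anal. Appl., 30 (2008), pp. 1084–1127.

[5] D. Eisenbud and S. Popescu, *The projective geometry of the Gale transform*, J. Algebra, 230 (2000), pp. 127–173.

[6] M. Espig, W. Hackbusch, and A. Khachatryan, *On the convergence of alternating least squares optimisation in tensor format representations*, arXiv:1506.00062, 2015.

[7] R. A. Harshman, *Foundations of the Parafac procedure: Models and conditions for an "explanatory" multimodal factor analysis*, UCLA Working Papers in Phonetics, 16 (1970), pp. 1–84.

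[8] N. Hu, M. A. Iwen, D. Needell, and R. Wang, *Convergence of the alternating least squares algorithm for CP tensor decompositions*, arXiv:2505.14037, 2025.

[9] J. Jagiełła and J. Jelisiejew, *Classification and degenerations of small minimal border rank tensors via modules*, arXiv:2409.06025, 2024.

[10] S. Kindermann and C. Navasca, *Analysis and approximation of the canonical polyadic tensor decomposition*, arXiv:1109.3832, 2011.

[11] W. P. Krijnen, T. K. Dijkstra, and A. Stegeman, *On the non-existence of optimal solutions and the occurrence of "degeneracy" in the Candecomp/Parafac model*, Psychometrika, 73 (2008), pp. 431–439.

[12] M. J. Mohlenkamp, *The dynamics of swamps in the canonical tensor approximation problem*, SIAM J. Appl. Dyn. Syst., 18 (2019), pp. 1293–1333.

[13] P. Paatero, *Construction and analysis of degenerate Parafac models*, J. Chemometrics, 14 (2000), pp. 285–299.

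[14] M. J. D. Powell, *On search directions for minimization algorithms*, Math. Programming, 4 (1973), pp. 193–201.

[15] A. Stegeman, *Candecomp/Parafac: From diverging components to a decomposition in block terms*, SIAM J. Matrix Anal. Appl., 33 (2012), pp. 291–316.

[16] A. Stegeman, *A three-way Jordan canonical form as limit of low-rank tensor approximations*, SIAM J. Matrix Anal. Appl., 34 (2013), pp. 624–650.

[17] A. Stegeman and L. De Lathauwer, *Are diverging CP components always nearly proportional?*, arXiv:1110.1988, 2011.

[18] A. Uschmajew, *Local convergence of the alternating least squares algorithm for canonical tensor approximation*, SIAM J. Matrix Anal. Appl., 33 (2012), pp. 639–652.
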